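# Transformers Provably Learn Every Algorithm from Short Chains of Thought, with Exponential Length Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers with chain of thought (CoT) can express every algorithm, but training guarantees are known only for particular tasks and data distributions. We prove a general learning theorem. A one-layer softmax transformer, with all weight matrices trained together by minibatch SGD, learns any Turing machine from short traces written as a pointer program. The distribution of the traces is arbitrary, and up to a third of the uses of each rule may be wrong. With embedding dimension $O(\log L)$ and $\mathrm{polylog}(L)$ training time, the model reproduces every computation of length $L$ whose rules are covered by the data. It spends $O(1)$ CoT steps per machine step. This theorem uses one auxiliary prediction target and a step size that is not too small. For queue machines, which are also universal and include LEGO state tracking, we remove both requirements and determine the effect of the step size $\eta$. With $D$-bit variable names, the logarithm of the solvable length is $\Theta(\log D+\eta^2D)$.

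## 1 Introduction

The theory of CoT reasoning is uneven. On the side of expressiveness, transformers with CoT simulate Turing machines step for step [PBM21, MS24], and logarithmic embedding dimension suffices for all polynomial-size circuits [LLZM24]. On the side of optimization, guarantees have been obtained one task at a time, for instance for parity [KS25].

Huang, Wen, Singh, Chi and Chen [HWS+25] took optimization guarantees to $\mathsf{NC}^1$-complete problems. They proved that gradient descent learns LEGO state tracking [ZBB+22] and extrapolates to longer chains. Their task has finitely many states, their data are uniformly random, and the length they reach is at most the embedding dimension. They train attention and the feed-forward network (FFN) in separate stages, with most attention blocks fixed at zero. They leave logarithmic dimension open.

Kraus, Sarrof, Yao, Koller and Hahn [KSY+26] showed that a growing vocabulary of address tokens permits length generalization for every Turing machine. Their learner is an idealized selection rule, and they ask how gradient descent can achieve the same.

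> **Research Questions**
> 1. *Can gradient training learn an arbitrary algorithm from whatever short traces of it are available?*
> 2. *For how long does the learned algorithm run correctly, and what determines this length?*

Our contributions are as follows.

1. **A distribution-free learning theorem.** SGD learns every rule that the data cover, regardless of correlations within the traces and despite a constant rate of errors. There is no curriculum, frozen layer, sparsity mask or self-training.
2. **Exponential length generalization at constant overhead.** The trained model runs for a number of steps exponential in its dimension. It executes a multitape Turing machine with a CoT that is linear in the running time.
3. **A law for the solvable length.** In the LEGO format we prove matching upper and lower bounds. Small steps give a length linear in the dimension, and constant steps give an exponential length.

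### 1.1 Overview of Theoretical Results

**Result 1: Covering the rules is enough.** A rule is *covered* if it occurs with non-negligible frequency in the training traces and is applied correctly at least two thirds of the time.

**Theorem 1.1 (informal).** *Train a one-layer transformer by SGD on any distribution of short traces of a pointer program. The model then executes the program without error, on all inputs at once, for exponentially many steps in its dimension, as long as the run uses covered rules.*

Some coverage condition is necessary, since no learner can identify a rule that it never sees.

**Result 2: The step size sets the length.**

**Theorem 1.2 (informal).** *For a fixed queue machine and data distribution, the solvable length is $\exp\Theta(\log D+\eta^2D)$. It is $\Theta(D)$ when $\eta\le D^{-1/2}$.*

**Relation to earlier work.** Malach [Mal24] and Joshi et al. [JVB+25] showed that CoT supervision makes general computation learnable by other learners. Xu et al. [XYLM26] study the training of a universal transformer experimentally. Queue-based simulations appear in the expressiveness results of [SDZ24, LW25].

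Three ideas in our proofs come from earlier work. Wang, Wei, Hsu and Lee [WWHL24] used random codes of logarithmic dimension, and the symmetry they induce, to prove convergence and length generalization for a retrieval task. Bietti et al. [BCB+23] and Han and Ghoshdastidar [HG26] learned attention by a gradient step on the output layer followed by a step on attention. Our FFN operates in the lazy regime [COB19], where kernels favor polynomials of low degree [GMMM21].

## 2 Background

### 2.1 Pointer Machines

We use a standard model of computation on immutable linked cells; compare [Pip97].

**Definition 2.1.** A *pointer machine* has finite sets $\mathcal Y$ of states and $\mathcal G$ of labels, $r\ge1$ registers, and memory cells with addresses $1,\dots,f-1$. Each cell holds a label and $b\ge1$ addresses. From a non-halting state $y$ with registers $x_1,\dots,x_r$, the machine does the following.

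1. It reads cell $x_1$, obtaining a label $g$ and addresses $p_1,\dots,p_b$.
2. It computes the *rule token* $\delta(y,g)=(y',g')\in\mathcal O:=\mathcal Y\times\mathcal G$.
3. It creates cell $f$ with label $g'$ and enters state $y'$. Each new register and each pointer of the new cell is copied from the list $(x_1,\dots,x_r,f,p_1,\dots,p_b)$, from a position determined by $y$.

The step is *alias-free* if the entries of this list are distinct.

**Lemma 2.2.** *Every multitape Turing machine is simulated by a pointer machine with $O(1)$ alias-free steps per step.*

*Proof.* Represent each tape by two stacks. Store each stack as a linked list with its top in a register. Its bottom cell has a special label, points to the unused address $0$, and is never popped. A step can permute the registers, pop by replacing $x_1$ with $p_1$, or push by storing $x_1$ in the new cell and replacing $x_1$ with $f$. The map $\delta$ branches on the top label. The lists are disjoint, so every step is alias-free. ∎

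### 2.2 Queue Machines and LEGO

**Definition 2.3.** A *queue machine* is a map $\delta:\mathcal Y\times\mathcal G\to\mathcal O:=\mathcal Y\times\mathcal G^{\le3}$. It starts from a state $y_0$ and a word $g_1g_2\cdots$ with at least three letters. At step $k$ it computes $\delta(y_k,g_{k+1})=(y_{k+1},w)$ and appends $w$ to the word. It stops at a halting state or when no unread letter remains.

In LEGO notation, letter $i$ is the predicate $x_i=g_i(x_{i-1})$ and state $k$ is the answer $x_k=y_k$. LEGO is the case in which $w$ is always empty.

A queue machine simulates a one-tape Turing machine with quadratic slowdown. It keeps the configuration in the queue, followed by a marker, and rewrites it in each pass while remembering the last two letters read.

## 3 Problem Formulation

### 3.1 Data Distribution

A *context* is a list of *memory clauses* and *state clauses*. Its last clause is a state clause, called the *query*. The memory clause that the machine reads next is the *target*. The *pair* of the context is $(y,g)$, where $y$ is the state of the query and $g$ is the label of the target.

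Each address or variable has a *name* in $\{\pm1\}^D$. For pointer machines, each address also has a *tag* in $\{\pm1\}^D$. Names and tags are called *codes*. As in [HWS+25], a clause occupies one position. Its embedding $Z\in\mathbb R^d$ concatenates its codes with a one-hot vector for its label or state. The two kinds of clause use disjoint slots, and unused slots are zero.

- **Pointer machines.** A memory clause contains the name of a cell in a slot called *key*, followed by its tag, its label and the names of its $b$ pointers. A state clause contains $y$ and the names of $x_1,\dots,x_r,f$. We require that the cells have distinct addresses, that the target is present, and that the current step is alias-free. There are $s=r+b+3$ code slots.
- **Queue machines.** A context consists of predicates $1,\dots,J$ and answers $0,\dots,k$, where $J\ge\max\{3,k+1\}$. Labels and states are arbitrary. Predicate $i$ has the name of $x_i$ in slot *val* and that of $x_{i-1}$ in slot *key*. Answer $k$ has the name of $x_k$ in slot *reg*. The query is answer $k$ and the target is predicate $k+1$. There are $s=3$ code slots and no tags.

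In both cases $d=sD+|\mathcal Y|+|\mathcal G|$.

**Assumption 3.1 (data).** A training example consists of a context with at most $N$ clauses and a rule token, drawn from an arbitrary joint distribution. Its codes are drawn independently and uniformly, afresh for each example.

**Definition 3.2 (coverage).** Fix $\mu\in(0,1]$. A pair $p$ is *covered* if it has probability at least $\mu$ and, conditionally on $p$, the rule token equals $\delta(p)$ with probability at least $2/3$. A context is covered if its pair is covered.

Errors in the rule token may depend on all labels, states and addresses in the context. Uncovered pairs may also occur in training. We measure the size of the problem by
$$K=|\mathcal O|,\qquad \Lambda=2^sNK/\mu .$$

### 3.2 Transformer Architecture

Let $Z_1,\dots,Z_n$ be the clauses, with query $Z_{\mathsf q}$ and target $Z_*$. The model has one attention head, a residual connection and a ReLU layer of width $m$:
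$$\lambda_j=\frac{Z_{\mathsf q}^\top QZ_j}{\sqrt D},\qquad \alpha=\mathrm{softmax}(\lambda),\qquad z=Z_{\mathsf q}+\sum_j\alpha_jZ_j,\qquad \phi(z)=\frac{\mathrm{ReLU}(Wz)}{\sqrt m}.$$
Its logits come from a linear *copy head* $Vz\in\mathbb R^D$ and from the FFN output $A\phi(z)$.

| | The copy head predicts | The FFN predicts |
|---|---|---|
| Pointer machine | the tag of the target | the rule token and the $r+b$ copied names |
| Queue machine | the name of $x_{k+1}$ | the rule token |

The rule token is predicted by a softmax over $\mathcal O$. Logits $v\in\mathbb R^D$ predict a code by the softmax $\Pr(u)\propto e^{\langle u,v\rangle}$ over $\{\pm1\}^D$. This distribution factorizes over bits.

The tag is a training target only and is not fed back. It can be added to any trace without knowledge of the program.

### 3.3 Training Objective and Solvable Length

The loss is the sum of the cross-entropies of the predicted tokens.

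**Algorithm 1.** Set $Q_0,V_0,A_0$ to zero. Give $W_0$ independent centered Gaussian entries, with variance $1/D$ in code columns and variance $1$ in the other columns. Run $T$ steps of SGD on $(Q,V,W,A)$, with one step size $\eta$ and fresh batches of size $B$. We take $m=B=D^8$.

At test time, a random *code book* assigns codes to the addresses $0,1,2,\dots$. The same book is used for all inputs. Generation appends the predicted clauses to the context, and each newly allocated address receives the next entry of the book.

**Definition 3.3.** A context is *solved* if the model gives probability at least $0.6$ to the correct rule token and to each correct bit of each predicted name. The *solvable length* $H$ is the largest $L$ such that every covered context with at most $L$ clauses and addresses in $\{0,\dots,L\}$ is solved.

This is a worst-case notion. Greedy decoding reproduces every covered run with at most $H$ clauses exactly.

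## 4 Learning CoT on Pointer Machines

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Consider any pointer machine under Assumption 3.1, and let*
$$D\ge\Lambda^C,\qquad \sqrt{\Lambda^C\log D/D}\le\eta\le\Lambda^{-C},\qquad T=\lceil D^{5/4}/\eta\rceil .$$
*Put $L=\lfloor\exp(\eta^2D/8N^2)\rfloor$. With probability at least $1-1/D$ over Algorithm 1 and the code book:*

1. ***Length generalization:*** *$H\ge L$.*
2. ***Attention concentration:*** *$\alpha_*\ge1-1/L$ on every context with at most $L$ clauses and addresses in $\{0,\dots,L\}$.*

**Corollary 4.2 (every Turing machine).** *Every multitape Turing machine has a finite set of training traces with the following property. For each $L\ge2$, Algorithm 1 with $d=O(\log L)$ uses $\mathrm{polylog}(L)$ arithmetic operations. With probability at least $0.99$, the resulting model reproduces all computations whose input length and running time are at most $L$, using $O(1)$ CoT steps per machine step.*

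*Proof.* Apply Lemma 2.2. For each pair that occurs in some run, choose a finite prefix of a run containing it. Train on a uniformly random step from these prefixes. All reachable pairs are then covered, and $\Lambda$ does not depend on $L$. Take $\eta=\Lambda^{-C}$ and let $D$ be a sufficiently large multiple of $\log L$. ∎

For a universal Turing machine, one trained model therefore runs every program supplied in its prompt, up to length $L$.

**Corollary 4.3 (PAC learning).** *Draw inputs from any distribution whose runs are alias-free and have at most $N$ clauses. Train on a uniformly random step of each run. In time $\mathrm{poly}(2^s,N,K,1/\gamma)$, with probability at least $0.99$, SGD finds a model that reproduces the entire run on a fresh input with probability at least $1-\gamma$.*

*Proof.* Take $\mu=\gamma/(NK)$. A pair of frequency below $\mu$ occurs in a run with probability at most $N\mu$. There are at most $K$ pairs, and Theorem 4.1 gives $H\ge N$. ∎

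## 5 Learning CoT on Queue Machines

In the LEGO format, predicting the next variable already requires retrieval. No tag is needed, and we can follow the dynamics for very small steps as well.

**Theorem 5.1.** *There are absolute constants $C_1$ and $C$ with the following property. Consider any queue machine under Assumption 3.1, and let*
$$D\ge\Lambda^C,\qquad D^{-10}\le\eta\le\Lambda^{-C},\qquad T=\lceil\Lambda^{C_1}/\eta\rceil .$$
*With probability at least $1-1/D$:*

1. ***Lower bound:*** *$H\ge\max\{D/\Lambda^C,\ \exp(\eta^2D/\Lambda^C)\}$.*
2. ***Upper bound:*** *Suppose two covered pairs have the same state and different values of $\delta$. Then $\log H\le\Lambda^C(\log D+\eta^2D)$. If also $\eta\le D^{-1/2}$, then $H\le e^{\Lambda^C}D$.*
3. ***Rescaling:*** *If the attention logits are multiplied by $\max\{1,\log n/\log N\}$ at test time, then $H\ge\exp(D/\Lambda^C)$.*

For LEGO, this gives dimension logarithmic in the length for every group action, including that of $S_5$. The rescaling in part 3 follows Chiang and Cholak [CC22]. The upper bound uses the dispersion of softmax attention with bounded logits [VPBP25].

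## 6 Proof Overview

### 6.1 Learning the Attention Layer

Arbitrary traces contain shortcuts, because the rule token may be predictable from clauses other than the target. The proof shows that these shortcuts have little effect on attention. The copy head predicts $D$ random bits, and its contribution to the attention gradient dominates that of the FFN.

This gradient strengthens the match between the address being read and the key of the target. Every other match between slots has a non-positive coefficient, up to small errors.

With a constant step size, the second update already creates a logit gap of order $\eta^2D$. The softmax then saturates and attention stops moving. With small steps, the gap $\theta$ grows gradually and $e^\theta$ reaches order $D$. These two regimes produce the two terms in Theorem 5.1.

### 6.2 Learning the Rules and the Data Movement

Once attention is concentrated, the FFN follows a convex problem and attains small average loss. That alone is insufficient, since an exponentially long run requires far more than inverse-polynomial error.

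We obtain a worst-case guarantee from a separation of time scales. Learning to copy a name, from a slot selected by the state, takes time about $D$. Any further dependence on the codes takes time at least about $D^{3/2}$ to develop. At time $D^{5/4}$, the $i$-th output bit depends essentially only on the pair and on the $i$-th input bits. Each covered combination of these has non-negligible probability. Small average loss therefore forces correctness for *all* codes.

## 7 Conclusions and Discussions

For the formats studied here, covering the rules of an algorithm is enough for SGD to learn it with exponential length generalization.

**The step size.** Kamber and Parhi [KP26] argue that large learning rates impair length generalization. Theorem 5.1 gives a setting with the opposite behavior. All our steps are small enough for stable descent in the output layers.

**Scope.** A clause carries $O(\log L)$ bits, whereas the simulation in [MS24] uses a fixed alphabet. Fresh codes are supplied from outside the model, and the query and key matrices are merged. The FFN is wide and stays close to its initial features, unlike the FFN of [HWS+25]. Our polynomial bounds are large, and we report no experiments. Whether pointer machines can be learned without tags, or with very small steps, remains open.

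# Appendix: Complete Proofs

## A Preliminaries

**Conventions.** Put $R=\Lambda^{C_1}$, where $C_1$ is fixed in Lemma B.3. The letter $P$ denotes a positive quantity bounded by $\Lambda^c$, where $c$ is an absolute constant independent of $C$. Its value may change from line to line. We choose $C$ last. Each of the finitely many expressions $P\eta$ and $PD^{-a}\log^2D$ that arise, with $a>0$ fixed, is then as small as needed. Write
$$\tau_t=\eta t,\qquad \nu=D^{-2/5},\qquad \zeta=\eta+D^{-1/4}.$$
In both theorems, $R\le\tau_T\le2D^{5/4}$ and $T\le D^{11}$.

The notation $x=y\pm e$ means $|x-y|\le e$, and $\hat{\mathbb E}$ denotes a batch average. Matrix norms are operator norms unless marked otherwise. The *leakage* of a context is $\varepsilon=1-\alpha_*$, and its *hard input* is $z^*=Z_{\mathsf q}+Z_*$. Let $\mathcal Z$ be the set of all hard inputs, with arbitrary codes. In a training example, $z^*$ contains $s-1$ independent uniform codes, one of which appears twice.

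### A.1 Convex Tools

The loss is a sum over *blocks*. There is one block for the rule token. There is also one for each predicted bit $u$, with loss $\ell(v)=\log(2\cosh v)-uv$. In every block, $\ell$ is convex, $\|\nabla\ell\|\le2$, and $\nabla\ell$ is $1$-Lipschitz.

For a random vector $\psi$, under a population or batch distribution, let
$$[\![\psi]\!]^2=\sup_{\|a\|=1}\mathbb E\langle a,\psi\rangle^2,\qquad F_\psi(U)=\mathbb E\,\ell(U\psi).$$

**Lemma A.1.**

(a) $\|\mathbb E[g\psi^\top]\|_F\le(\mathbb E\|g\|^2)^{1/2}[\![\psi]\!]$ for every random vector $g$.

(b) $\|\nabla F_\psi(U)-\nabla F_{\psi'}(U)\|_F\le(2+\|U\|_F[\![\psi']\!])\,[\![\psi-\psi']\!]$.

(c) If $\eta[\![\psi]\!]^2\le1$, then $U\mapsto U-\eta\nabla F_\psi(U)$ is nonexpansive. Its iterates from zero satisfy $F_\psi(U_T)\le F_\psi(U^\circ)+\|U^\circ\|_F^2/(2\tau_T)$ for every $U^\circ$.

*Proof.* Part (a) follows from Cauchy–Schwarz and $\mathbb E\|U\psi\|^2\le\|U\|_F^2[\![\psi]\!]^2$. For (b), apply (a) to both terms of
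$$\mathbb E[\nabla\ell(U\psi)(\psi-\psi')^\top]+\mathbb E[(\nabla\ell(U\psi)-\nabla\ell(U\psi'))\psi'^\top].$$
Part (c) is standard, because $F_\psi$ is convex and $[\![\psi]\!]^2$-smooth. These arguments also hold in Hilbert space. ∎

### A.2 Gradient Computations

Put $\Theta=\sqrt D\,Q$, so that $\lambda_j=Z_{\mathsf q}^\top\Theta Z_j/D$. Define the *score* of clause $j$ by $\Xi_j=-\langle\nabla_z\mathrm{Loss},Z_j\rangle/D$. The chain rule gives
$$\Theta_{t+1}-\Theta_t=\eta D\,\hat{\mathbb E}\sum_jw_jZ_{\mathsf q}Z_j^\top,\qquad w_j=\alpha_j\sum_l\alpha_l(\Xi_j-\Xi_l).\tag{1}$$
If $u^*$ is the code that the copy head should predict, this head contributes $\langle u^*-\tanh(Vz),VZ_j\rangle/D$ to $\Xi_j$. All scores vanish at time zero, so $\Theta_1=0$.

### A.3 Probabilistic Events

Write $W_0=\Gamma S$, where $\Gamma$ is standard Gaussian and the diagonal matrix $S$ multiplies code coordinates by $D^{-1/2}$. Thus $\|Sz\|^2=s+2$ on $\mathcal Z$. Let $\Phi(z)$ be the function $w\mapsto\mathrm{ReLU}\langle w,Sz\rangle$ in $L^2(\mathcal N(0,I_d))$. We work on the following events.

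- **(G1)** In each training example, independently drawn codes have inner product at most $\nu D$ in absolute value.
- **(G2)** Each batch average that we replace by its conditional mean given the past is within $D^{-3}$ of that mean. There are $\mathrm{poly}(D)$ such averages, each of scalars or vectors of norm at most $P$.
- **(G3)** $\|\Gamma\|\le3\sqrt m$, and $\langle\phi_0(z),\phi_0(z')\rangle=\langle\Phi(z),\Phi(z')\rangle\pm D^{-3}$ for all $z,z'\in\mathcal Z$.

By Hoeffding's inequality, each condition in (G1) fails with probability at most $2e^{-D^{1/5}/2}$. By the bounded differences and Bernstein inequalities, each average in (G2) or (G3) fails with probability at most $2e^{-D^2/P}$. Also $|\mathcal Z|\le e^{PD}$, and the bound on $\Gamma$ fails with probability at most $2e^{-m/2}$. Together with (G4) in Appendix D, these events hold with probability at least $1-1/(2D)$.

The population second moment of a clause has norm at most $s$. Applying (G2) to its entries gives, on every batch,
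$$[\![Z_{\mathsf q}]\!],\ [\![Z_j]\!]\le\sqrt{s+1},\tag{2}$$
where absent clauses count as zero. In particular $[\![z]\!]\le P$.

## B Learning the Rules and the Data Movement

This appendix applies to both kinds of machine. Call a context *focused* if its leakage at time $T$ satisfies $\tau_T\varepsilon\le\Lambda^{-C/5}$.

**Proposition B.1.** *Let $\varepsilon_t$ bound the leakage on batch $t$, and suppose*
$$\sum_{2\le t<T}\eta(1+\tau_t)\varepsilon_t\le D^{-1/4}.\tag{3}$$
*Then on every covered, focused context, with any codes, the FFN gives probability at least $0.6$ to the correct value of each of its blocks.*

### B.1 The Features Move Little

**Lemma B.2.** *For all $t\le T$, each block of $A_t$ has Frobenius norm at most $P\tau_t$. Moreover, $\|W_tZ\|\le P\sqrt m$ for every clause $Z$, and*
$$\|\phi_t(z)-\phi_0(z^*)\|\le P(\varepsilon+D^{-3}).$$

*Proof.* We show by induction that $\|(W_t-W_0)Z\|\le D^{-3}\sqrt m$ for every clause. While this holds, (G3) gives $\|\phi_t(z)\|\le P$. Each block therefore grows by at most $P\eta$ per step, and $\|A_t\|_F\le P\sqrt D\,\tau_t$.

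The output residual and $z$ both have norm at most $P\sqrt D$. Hence
$$\|W_{t+1}-W_0\|_F\le PD^{3/2}\tau_T^2/\sqrt m\le P.$$
Since $P\|Z\|/\sqrt m\le D^{-3}$, the induction closes. The last assertion follows from $z-z^*=\sum_j\alpha_j(Z_j-Z_*)$. ∎

If $\mathcal E$ is the output residual of the FFN, it follows that
$$|\text{FFN contribution to }\Xi_j|\le P\|\mathcal E\|\,\|A_t\|_F/D.\tag{4}$$

### B.2 The Limit Model Is Correct for All Codes

For each FFN block, run population gradient descent from zero with features $\Phi(z^*)$ and step size $\eta$. Denote its logits by $f_t$, and put $g_t=\nabla\ell(f_t(z^*))$. Then
$$f_t(z)=-\eta\sum_{t'<t}\mathbb E\big[g_{t'}\langle\Phi(z^*),\Phi(z)\rangle\big].\tag{5}$$

**Lemma B.3.** *Let $z\in\mathcal Z$ have a covered pair. In every block, $f_T(z)$ is within $PD^{-1/4}$ of logits that give the correct value probability at least $2/3-0.01$.*

*Proof.* **Step 1: representation.** For a pair $p'$, let $e_{p'}$ contain its two one-hot vectors and zeros elsewhere. If $z\in\mathcal Z$ has pair $p$, then $l(p,p'):=\langle e_{p'},Sz\rangle\in\{0,1,2\}$ counts the agreements between $p$ and $p'$. Put $\beta=\sqrt{2(s+2)}$ and
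$$\kappa(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c}{2\pi},\qquad\text{so that}\quad\kappa'(c)=\frac14+\frac{\arcsin c}{2\pi}.$$
For standard Gaussian $w$, the arc-cosine formulas [CS09] give
$$\mathbb E[\mathrm{ReLU}\langle w,e_{p'}\rangle\,\mathrm{ReLU}\langle w,Sz\rangle]=\beta\kappa(l/\beta),\qquad \Pr[\langle w,e_{p'}\rangle>0,\ \langle w,Sz\rangle>0]=\kappa'(l/\beta).$$

Each right side is a function $k(l)$ with $k(1)\ge k(0)\ge0$ and $\Delta:=k(2)-2k(1)+k(0)\ge1/P$. For the first function, this follows from $\kappa''\ge1/(2\pi)$. For the second, use the power series of $\arcsin$. With $\mathbf J$ denoting an all-ones matrix, the matrix with entries $k(l(p,p'))$ equals
$$k(0)\,\mathbf J\otimes\mathbf J+(k(1)-k(0))(I\otimes\mathbf J+\mathbf J\otimes I)+\Delta I\ \succeq\ I/P.$$
Every function $G(p)$ with $|G|\le1$ is therefore a combination of its columns, with coefficients of $\ell_1$ norm at most $P$.

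By the first formula, $G(p)=\langle U,\Phi(z)\rangle$ for some $U$ with $\|U\|\le P$. For a code coordinate $j$, Gaussian integration by parts gives
$$\mathbb E\big[\sqrt D\,w_j\,\mathbf 1\{\langle w,e_{p'}\rangle>0\}\,\mathrm{ReLU}\langle w,Sz\rangle\big]=z_j\,\kappa'(l/\beta).$$
Thus $G(p)z_j$ has a representation of norm at most $P\sqrt D$.

**Step 2: average loss.** Let $\pi_p$ be the conditional law of the rule token given $p$, chosen arbitrarily if $p$ never occurs. Put $\gamma=10^{-5}\mu$. The logits $\log((1-\gamma)\pi_p+\gamma/K)$ have excess loss at most $2\gamma$. By Step 1, they have a representation whose norm is bounded by a fixed power of $\Lambda$. Choose $C_1\ge1$ so that this squared norm is at most $10^{-4}\mu R$. Lemma A.1(c) yields
$$\mathbb E\,\mathrm{KL}\big(\pi_p\,\|\,\mathrm{softmax}f_T(z^*)\big)\le2\cdot10^{-4}\mu.\tag{6}$$

For pointer machines, the $i$-th bit of an output name equals the $i$-th bit of an input slot selected by $y$. Step 1 represents this bit, multiplied by $\log D$, with norm at most $P\sqrt D\log D$. This comparator has loss at most $D^{-2}$. Since $\tau_T\ge D^{5/4}$, the block satisfies
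$$\mathbb E\,\ell(f_T(z^*))\le PD^{-1/4}\log^2D\le0.01\cdot2^{-s}\mu.\tag{7}$$

**Step 3: dependence on the codes.** Let $z_{(i)}\in\{\pm1\}^s$ collect the $i$-th bits of all code slots. Negating the $i$-th bit of every code preserves the data distribution and the kernel. Induction in (5) gives the following symmetries.

- For the rule block, $f_t$ and $g_t$ are invariant under every such flip.
- For an $i$-th output bit, they change sign under flip $i$ and are invariant under the other flips.

Fix $z\in\mathcal Z$. For a random training input $z^*$, write
$$\langle Sz,Sz^*\rangle=l+X,\qquad X=\frac1D\sum_iX_i,\qquad X_i=\langle z_{(i)},z^*_{(i)}\rangle .$$
The $X_i$ are independent, centered and bounded by $s$. They satisfy $\mathbb EX_i^2=s+2$ for every $z\in\mathcal Z$.

The kernel equals $(s+2)\,\kappa\big((l+X)/(s+2)\big)$. It is bounded by $P$, and it is smooth for $|X|\le1$ because $s+2\ge5$. It therefore equals
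$$a_0(l)+a_1(l)X+a_2(l)X^2\pm P|X|^3,\qquad |a_i(l)|\le P.$$
Since $\mathbb E|X|^3\le PD^{-3/2}$, the remainder contributes at most $P\tau_TD^{-3/2}$ to (5).

For the rule block, symmetry eliminates the linear term and the products $X_iX_{i'}$ with $i\ne i'$. Moreover,
$$\mathbb E\Big|D^{-2}\sum_iX_i^2-\frac{s+2}{D}\Big|\le PD^{-3/2}.$$
So $f_T(z)$ depends only on the pair of $z$, up to an error $P\tau_TD^{-3/2}\le PD^{-1/4}$.

For an $i$-th output bit, flipping all bits eliminates the constant and quadratic terms. Only $X_i$ survives in the linear term. So $f_T(z)$ depends only on the pair and on $z_{(i)}$, up to the same error.

**Step 4: conclusion.** Let $z$ have a covered pair $p$. By (6), some training input with pair $p$ has KL divergence at most $2\cdot10^{-4}$. By Pinsker's inequality, its logits give $\delta(p)$ probability at least $2/3-0.01$.

For an $i$-th output bit, the training inputs with the same $(p,z_{(i)})$ as $z$ have probability at least $2^{-s}\mu$. They all have the same correct bit. By (7), one of them has loss at most $0.01$. Step 3 transfers both conclusions to $z$. ∎

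### B.3 Proof of Proposition B.1

Fix a block, and let $A_t$ denote its rows. Define
$$\tilde A_t=-\eta\sum_{t'<t}\mathbb E[g_{t'}\phi_0(z^*)^\top].$$
By (5), (G3) and Lemma B.2, every context satisfies
$$\|\tilde A_t\phi_t(z)-f_t(z^*)\|\le P\tau_t(\varepsilon+D^{-3}).\tag{8}$$

Consider the batch gradient at $\tilde A_t$, computed with the features $\phi_t(z)$. By (8), Lemma B.2 and (G2), it is within $P(1+\tau_t)(\varepsilon_t+D^{-3})$ of $\mathbb E[g_t\phi_0(z^*)^\top]$. Thus the SGD update at time $t$ sends $\tilde A_t$ to $\tilde A_{t+1}$, up to $\eta$ times this error.

The same update sends $A_t$ to $A_{t+1}$, and it is nonexpansive by Lemma A.1(c). Sum the errors, using (3) and bounding the first two leakages by $1$. This gives $\|A_T-\tilde A_T\|_F\le P\zeta$.

On a focused context, the actual logits are therefore within $P\zeta+P\tau_T\varepsilon\le0.04$ of the logits in Lemma B.3. The correct value has probability at least $(2/3-0.01)e^{-0.08}>0.6$. ∎

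## C Learning the Attention Layer: Pointer Machines

### C.1 The Second Update

Let $n$ be the number of clauses in a training example and $\bar Z$ their mean. Put
$$v=\eta\,\mathbb E[1/n]\in[\eta/N,\eta/2],\qquad M=\mathbb E\big[n^{-1}Z_{\mathsf q}(Z_*-\bar Z)^\top\big].$$

**Lemma C.1.** *$\Theta_2=\eta Dv\,(M+E)$ with $\|E\|\le P\zeta$.*

*Proof.* Attention is uniform at times $0$ and $1$. The tag $u^*$ occurs only in the target. By (G2), each entry of $V_1=\eta\,\hat{\mathbb E}[u^*z^\top]$ is therefore within $\eta D^{-3}$ of the corresponding entry of $v\Pi$, where $\Pi$ extracts the tag slot. In particular $\|V_1z\|_\infty\le\eta$. By (G1), the copy head contributes
$$v\big(\mathbf 1\{j=*\}\pm(\eta+\nu+PD^{-2})\big)$$
to $\Xi_j$ at time $1$.

The rows of $A_1$ that predict a name $u$ form the matrix $\eta\,\hat{\mathbb E}[u\,\phi_0(z)^\top]$. By (G2), $[\![u]\!]\le2$. Lemma A.1(a), applied to the transpose, bounds the Frobenius norm of this matrix by $P\eta$. Hence $\|A_1\|_F\le P\eta$, and by (4) the FFN contributes at most $P\eta/\sqrt D$ to each score.

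It follows that $w_j=(v/n)(\mathbf 1\{j=*\}-1/n)\pm P\zeta v$. Substitute this into (1). Use (2) for the error term and (G2), entrywise, for the main term. ∎

### C.2 The Logit Gap

**Lemma C.2.** *Let $\Theta=\eta Dv(M+E)$ with $\|E\|\le P\zeta$. Consider a context of any length in which the names of distinct addresses have inner product at most $D/(20Ns^2)$ in absolute value. Then $\lambda_*-\lambda_j\ge\eta^2D/(4N^2)$ for every $j\ne*$.*

*Proof.* Say that a clause *matches* the name slots $(a,a')$ if its slot $a'$ holds the same address as slot $a$ of the query. The $(a,a')$ block of $M$ is $c_{aa'}I$, where
$$c_{aa'}=\mathbb E\Big[\frac{\mathbf 1\{\text{the target matches }(a,a')\}}{n}-\frac{\#\{\text{clauses matching }(a,a')\}}{n^2}\Big]\in[-1,1].$$
The blocks involving a tag vanish, as do those between a code and a one-hot vector. The one-hot coordinates contribute at most $1$ to $|Z_{\mathsf q}^\top MZ_j|$.

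Only the target matches $(x_1,\text{key})$, so this coefficient is $\mathbb E[1/n-1/n^2]\ge1/(2N)$. Because the step is alias-free, the target has no other match. Every other coefficient is therefore non-positive.

In the given context, unmatched slots, one-hot coordinates and $E$ together change $Z_{\mathsf q}^\top(M+E)Z_j/D$ by at most
$$\frac1{20N}+\frac1D+P\zeta\le\frac1{8N}.$$
This quantity is thus at least $3/(8N)$ for the target and at most $1/(8N)$ for every other clause. Multiply by $\eta Dv\ge\eta^2D/N$. ∎

### C.3 Proof of Theorem 4.1

We claim that $\|\Theta_t-\Theta_2\|\le D^{-1}$ for $2\le t\le T$. Since $\eta Dv\ge1$, Lemma C.2 applies whenever this bound holds. By (G1) and the lower bound on $\eta$, the leakage on the batch is then at most $D^{-10}$.

The rows of $V_t$ have norm at most $P\tau_t$, by Lemma A.1(a). Together with (4) and Lemma B.2, this gives $|\Xi_j|\le PD^2$, and hence $|w_j|\le PD^{-8}$. By (1) and (2), the total movement of $\Theta$ after time $2$ is at most $P\tau_TD^{-7}\le D^{-1}$. The claim follows by induction, and so does (3).

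The names of the addresses $0,\dots,L$ violate the hypothesis of Lemma C.2 with probability at most
$$2(L+1)^2\exp\big(-D/(800N^2s^4)\big)\le1/(2D).$$
Otherwise, every context in the theorem has leakage at most
$$Le^{-\eta^2D/(4N^2)}\le e^{-\eta^2D/(8N^2)}\le\min\{1/L,\ D^{-10}\}.$$
Each such context is focused, and Proposition B.1 completes the proof. ∎

## D Learning the Attention Layer: Queue Machines

Let $\theta,\theta',\theta''$ be the traces of the (reg, key), (reg, val) and (reg, reg) blocks of $\Theta$, divided by $D$. Define the *ideal logit* $\bar\lambda_j$ to be $\theta$ for the target, $\theta'$ for predicate $k$, $\theta''$ for the query, and zero for all other clauses. Let $\bar\alpha$ and $\bar z$ be the resulting attention and input. The weights $\bar\alpha$ do not depend on the codes of the example.

We use the Hanson–Wright inequality [Ver18] in the following form. For a fixed matrix $G$, independent uniform $u,u'\in\{\pm1\}^D$ and $0<\varrho\le1$, each of $|u^\top Gu-\mathrm{tr}\,G|$ and $|u^\top Gu'|$ exceeds $\varrho D\|G\|$ with probability at most $2e^{-c\varrho^2D}$. Terms involving one-hot vectors contribute at most $4\|\Theta\|/\sqrt D$ to a logit. Thus, for fixed $\Theta$ and $\nu\le\varrho\le1$,
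$$\Pr\big[|\lambda_j-\bar\lambda_j|>\varrho\|\Theta\|\big]\le4e^{-c\varrho^2D}.\tag{9}$$

We compare $V_t$ with two sequences that start at zero and take population gradient steps on the loss of the copy head. The sequence $\bar V_t$ uses the input $\bar z$ computed from $\Theta_t$. The sequence $\tilde V_t$ uses the input $z^*$. Let $e_t$ be the largest row norm of $V_t-\bar V_t$. We add one event.

- **(G4)** For every clause in batch $t$, $|\lambda_j-\bar\lambda_j|\le\nu\|\Theta_t\|$ and $\|(V_t-\bar V_t)Z_j\|_\infty\le D^{1/20}e_t$.

Given the past, each scalar condition in (G4) fails with probability at most $4e^{-cD^{1/10}}$, by (9) and Hoeffding's inequality.

### D.1 Induction Hypothesis

Put $P_0=1600R^2N^3$. Let $t_0$ be the first time at which $\theta_t>20\log D$, with $t_0=\infty$ if there is no such time.

**Induction D.1.** *For $t\le t_0$,*
$$\|\Theta_t\|\le512N^4\theta_t,\qquad\max\{\theta'_t,\theta''_t\}\le D^{-1/3}\theta_t,\qquad e^{\theta_t}\ge1+\frac{D\eta^2t(t-1)}{2P_0}.$$
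*For $t>t_0$, $\|\Theta_t-\Theta_{t_0}\|\le1$.*

This holds at times $0$ and $1$. Assume it holds through time $t$. Set $\varepsilon_0=\varepsilon_1=1$ and $\varepsilon_t=\min\{1,8NP_0/(D\tau_t^2)\}$ for $t\ge2$. Comparison with an integral gives
$$\sum_{t\ge2}\eta\varepsilon_t\le PD^{-1/2},\qquad\tau_t\varepsilon_t\le P\zeta.\tag{10}$$

The ideal leakage on every training context and the actual leakage on batch $t$ are at most $\varepsilon_t$. On that batch we also have
$$\|\alpha-\bar\alpha\|_1\le D^{-1/3}\varepsilon_t\,\mathbf 1\{t\ge2\}.\tag{11}$$

To verify these bounds, first let $t<t_0$. By (G4), actual and ideal logits differ by at most $D^{-1/3}/8$. The ideal logits of non-targets are at most $0.1$. Both leakages are therefore at most $2Ne^{-\theta_t}$. Each non-target weight changes by a relative amount of at most $D^{-1/3}/2$, which gives (11). For $t\ge t_0$, both logit gaps exceed $10\log D$, so both leakages are at most $ND^{-10}$.

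### D.2 The Copy Head

Let $\Pi_{\rm val},\Pi_{\rm key},\Pi_{\rm reg}$ extract the three code slots. Direct calculation gives $\tilde V_t=\tilde v_t\Pi_{\rm val}$, where
$$\tilde v_{t+1}=\tilde v_t+\eta\rho_t,\qquad\rho_t=1-\tanh\tilde v_t .$$
Each step increases $e^{2\tilde v_t}$ by an amount between $2\eta$ and $8\eta$. Hence $\rho_t\in[1/(5R),1]$ and $\tilde v_T\ge1$. Also $\tilde v_t\le\tau_t$.

**Lemma D.2.**

(a) $\bar V_t=v^{\rm val}_t\Pi_{\rm val}+v^{\rm key}_t\Pi_{\rm key}+v^{\rm reg}_t\Pi_{\rm reg}$, with coefficients at most $4\tau_t$ in absolute value. Moreover, $e_t\le PD^{-1/3}\min\{\tau_t,D^{-1/2}\}$.

(b) For any codes and any attention weights with leakage $\varepsilon$, both $V_tz$ and $\bar V_tz$ are within $P\zeta+2\tau_t\varepsilon$ of $\tilde v_tu^*$ in every coordinate.

(c) $v^{\rm val}_t\ge\tau_t/(10RN)$ and $-P\zeta\tau_t\le v^{\rm key}_t\le v^{\rm val}_t+P\zeta\tau_t$.

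*Proof.* (a) If $\bar V_t$ has the stated form, its $i$-th residual is an odd function of the $i$-th bits alone. It is uncorrelated with all other coordinates, so the update preserves the form. In the population, $[\![\bar z]\!]\le2$, so Lemma A.1(a) bounds the coefficients.

Now compare a row of $V_t$ with the same row of $\bar V_t$. By (2) and (11), the batch satisfies $[\![z-\bar z]\!]\le PD^{-1/3}\varepsilon_t\mathbf 1\{t\ge2\}$. Lemma A.1(b,c) and (G2) give
$$e_{t+1}\le e_t+P\eta D^{-1/3}\varepsilon_t\mathbf 1\{t\ge2\}+\eta D^{-2}.$$
Sum this inequality using (10).

(b) In the population, $[\![\bar z-z^*]\!]\le2\varepsilon_t$. Lemma A.1(b,c) bounds the row distance between $\bar V_t$ and $\tilde V_t$ by $P\sum_{t'<t}\eta\varepsilon_{t'}\le P\zeta$. By the form of these matrices, $\|(\bar V_t-\tilde V_t)z\|_\infty\le P\zeta$. Finally,
$$\|(V_t-\bar V_t)z\|_\infty\le e_t\|z\|\le PD^{-1/3},\qquad\|\tilde V_t(z-z^*)\|_\infty\le2\tau_t\varepsilon .$$

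(c) By (b) and (10), every coordinate of $u^*-\tanh(\bar V_t\bar z)$ is within $P\zeta$ of that of $\rho_tu^*$. Let $+$ denote predicate $k+2$, with weight zero if it is absent. The name $u^*$ occurs only in the val slot of the target and in the key slot of $+$. The increments of $v^{\rm val}$ and $v^{\rm key}$ are therefore
$$\eta(\rho_t\mathbb E\bar\alpha_*\pm P\zeta)\qquad\text{and}\qquad\eta(\rho_t\mathbb E\bar\alpha_+\pm P\zeta).$$
The target has the largest ideal logit, so $\bar\alpha_*\ge\max\{1/N,\bar\alpha_+\}$. Summing proves (c). ∎

### D.3 Closing the Induction

Let $t\ge1$, and put $\sigma=\rho_tv^{\rm val}_t\in[\tau_t/(50R^2N),\,4\tau_t]$. By Lemma D.2(b) and (10), the residual of the copy head on the batch is $\rho_tu^*$ up to $P\zeta$ in each coordinate.

By (G4) and Lemma D.2(a), replacing $V_tZ_j$ by $\bar V_tZ_j$ changes a score by at most $P\zeta\tau_t$. The FFN has a single block, so (4) bounds its contribution by $P\tau_t/D$. Using (G1) and Lemma D.2(c), we obtain
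$$\Xi_j=\sigma_j\pm P\zeta\tau_t=\sigma_j\pm\frac{\sigma}{8N},\tag{12}$$
where $\sigma_*=\sigma$, $\sigma_+\in[0,\sigma]$, and all other $\sigma_j$ are zero. In particular, $|w_j|\le2\sigma\varepsilon$ and $\sum_j|w_j|\le4\sigma\varepsilon$.

**Case $t\ge t_0$.** Here $\varepsilon\le ND^{-10}$. By (1) and (2), the total movement of $\Theta$ after time $t_0$ is at most $PD^{-9}\le1$.

**Case $t<t_0$.** Let $\circ$ denote answer $0$ if $k\ge1$, and predicate $3$ if $k=0$. This clause has $\bar\lambda_\circ=0$ and $\sigma_\circ=0$. The logit bounds in D.1 give
$$\alpha_*\ge\frac1{2N},\qquad\alpha_\circ\ge\frac{e^{-\theta_t}}{4N},\qquad\varepsilon\le2N\min\{\alpha_\circ,e^{-\theta_t}\}.$$
Put $\omega=\sigma e^{-\theta_t}$. From (12),
$$w_*\ge\alpha_*\Big(\sigma\alpha_\circ-\frac{\sigma\varepsilon}{4N}\Big)\ge\frac{\omega}{16N^2},\qquad|w_j|\le4N\omega,\qquad\sum_j|w_j|\le8N\omega .$$
For predicate $k$ and for the query, $w_j\le\alpha_j(\sigma/(4N)-\alpha_*\sigma)\le0$.

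Take traces in (1) using (G1), and take operator norms using (2). The increments satisfy
$$\Delta\theta\ge\frac{\eta D\omega}{32N^2},\qquad\max\{\Delta\theta',\Delta\theta''\}\le8N\nu\,\eta D\omega,\qquad\|\Delta\Theta\|\le16N^2\eta D\omega.\tag{13}$$
These bounds preserve the first two inequalities of Induction D.1. The third follows from
$$e^{\theta_{t+1}}-e^{\theta_t}\ge e^{\theta_t}\Delta\theta\ge\eta D\tau_t/P_0.$$
The induction is complete, and (10) implies (3). ∎

### D.4 At the End of Training

**Lemma D.3.** *$\max\{\eta^2D/P,\ \log(D/P)\}\le\theta_T\le\log D+P(1+\eta^2D)$.*

*Proof.* By (13), $\theta_t$ increases until time $t_0$, and afterwards it changes by at most $1$. At $t=1$, (13) gives $\eta^2D/P_0\le\theta_2\le64N^2\eta^2D$. Together with Induction D.1, this proves the lower bound.

For $2\le t<t_0$, we have $\Delta\theta\le64N^2\eta D\tau_te^{-\theta_t}\le P$. Hence $e^{\theta_{t+1}}-e^{\theta_t}\le e^P\eta D\tau_t$. Summing gives $e^{\theta_T}\le e\,(e^{\theta_2}+e^PD)$. ∎

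### D.5 Proof of Theorem 5.1

By Proposition B.1 and Lemma D.2(b), every covered, focused context is solved. Write $\theta=\theta_T$. Induction D.1 gives $\|\Theta_T\|\le1000N^4\theta$ and $\max\{\theta'_T,\theta''_T\}\le\theta/10$.

**Part 1.** The addresses $0,\dots,L$ give at most $P(L+1)^2$ combinations of a query and a clause. Apply (9) to each of them with $\varrho=1/(10^4N^4)$. For $L=\lfloor e^{D/P}\rfloor$, with probability at least $1-1/(6D)$, all logit errors are at most $\theta/10$. Every logit gap is then at least $\theta/2$.

A context with $n\le\min\{L,e^{\theta/4}\}$ clauses has leakage at most $e^{-\theta/4}\le PD^{-1/4}$, so it is focused. By Lemma D.3, $H\ge\exp(\eta^2D/\Lambda^C)$. If $\theta\ge4\log D$, we also obtain $H\ge D$.

If $\theta<4\log D$, apply (9) with $\varrho=\nu$ to the addresses $0,\dots,D$. With probability at least $1-1/(6D)$, all logit errors are at most $0.1$. The leakage is then at most $2ne^{-\theta}\le Pn/D$. Contexts with $n\le\lceil D/\Lambda^C\rceil$ are therefore focused.

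**Part 2.** Take two contexts with $k=0$ and $n$ clauses that differ only in $g_1$ and realize the two given pairs. Their non-target clauses have the same embeddings and the same logits. By Lemma B.2, their rule logits differ by at most $P(\alpha_*+\alpha'_*)$, where $\alpha_*$ and $\alpha'_*$ are the two target weights. If this difference is at most $0.1$, the two contexts cannot both give probability $0.6$ to their distinct correct tokens.

For all codes, $|\lambda_j|\le3\|\Theta_T\|\le P\theta$. Both target weights are thus at most $e^{P\theta}/n$. By Lemma D.3, $\log H\le P(\log D+\eta^2D)$.

If $\eta\le D^{-1/2}$, then $\theta\le\log D+P$. Choose $n=\lceil Pe^\theta\rceil\le e^PD$, and apply (9) with $\varrho=\nu$ to the two contexts. With probability at least $1-1/(6D)$, every logit error is at most $1$. Both target weights are then at most $e^{\theta+2}/(n-2)$. One of the contexts is therefore unsolved, and $H\le e^PD$.

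**Part 3.** Use the first event from Part 1, and note that $\theta\ge2\log N$. For $n\le N$, the leakage is at most $Ne^{-\theta/2}$. For $N<n\le L$, the rescaled leakage is at most
$$n^{1-\theta/(2\log N)}\le Ne^{-\theta/2}\le PD^{-1/2}.$$
All these contexts are focused, so $H\ge L\ge\exp(D/\Lambda^C)$. ∎
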